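# Gradient Inference with Unbounded Recursion: A Sharp Iterated-Logarithm Bias Bound for Regular Programs with Bounded Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient inference (Arya et al., PLDI 2026) estimates the gradient of an expected value by coupling two runs of a probabilistic program, running inference on the second, and differentiating the result. Its soundness theorem excludes recursion and assumes that derivative and expectation can be interchanged. We remove both restrictions for *regular* programs under the standard nonnegative couplings. Regular programs terminate almost surely, use finite-outcome choices with fixed supports and reparameterized noise, and depend smoothly on the parameter.

Suppose the output lies in $[0,1]$, the derivative exists, and the estimator is absolutely integrable. If the sensitivity-weighted running time exceeds $w$ with probability at most $(\kappa+o(1))\sqrt{2\log\log w/w}$, uniformly near the parameter, then the bias is at most $\kappa$. The rate and the constant are both optimal. At the critical rate, an integrable estimator can be biased at almost every parameter. For outputs with a bounded $r$th moment, we give a soundness condition whose tail exponent is optimal.

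## 1 Introduction

Let a probabilistic program take a parameter $\theta\in\mathbb R^d$ and return a real number with mean $\ell(\theta)$. For a direction $v$, we want a random variable $L$ with

$$\mathbb E[L]=v\cdot\nabla\ell(\theta).\tag{1.1}$$

Arya, Huot, Schauer, Lew and Saad [1] construct $L$ by *gradient inference*. They couple runs at $\theta$ and $\theta+\varepsilon v$, fix the first run, estimate the difference of the outputs by probabilistic inference, and apply automatic differentiation (AD) at $\varepsilon=0$. Their main result [1, Theorem 4] establishes (1.1) when the primitives, the inference algorithm and the AD step are sound.

### 1.1 The Challenge of Recursion

The language of that theorem has only finite iteration, and unbounded recursion is the first limitation listed in [1]. Moreover, soundness of the AD step is defined there as the interchange of derivative and expectation.

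With recursion, this interchange can fail even when the program halts almost surely, the derivative exists and the estimator has a mean. The usual conditions that exclude such failures involve a first or second moment of the running time (§7). We determine how heavy its tail can be.

### 1.2 Approach

We couple two runs by matching random choices that have the same name. We then stop the likelihood ratio between $\theta$ and $\theta+\varepsilon v$ at a sequence of time scales. Absolute integrability of the estimator makes the linearization error negligible at infinitely many of these scales. The remaining error is controlled by the probability that the program is still running.

### 1.3 Contributions

The results on gradients concern regular programs (§3), nonnegative couplings that copy a choice when its distribution is unchanged (§4), and properly weighted inference (§5).

- **Coupling.** We give a factorized coupling that is sound for almost surely terminating recursive programs (Theorem 1).
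- **Soundness.** For absolutely integrable estimators, we bound the bias by the tail of the running time, with no interchange hypothesis (Theorem 2). For bounded outputs and sensitivities, a locally uniform tail $o(\sqrt{\log\log n/n})$ gives unbiasedness wherever the derivative exists. The expected running time may be infinite. Corollary 3 gives two cases in which integrability is automatic.
- **Sharpness.** The rate, the constant in the bias bound, and the tail exponent for unbounded outputs cannot be improved (Theorem 4).

## 2 Overview

### 2.1 How Recursion Breaks Gradient Inference

**The Coupled Program Can Diverge.** Consider a geometric sampler.

```
geom θ = b ← flip θ;
         if b then (n ← geom θ; return (n+1)) else return 0
```

The merge macro of [1, Listing 2] executes a probabilistic branch once for each coupled run, even when the two guards agree. Extend that transformation to recursion homomorphically and run it at $(\theta,\theta)$. Each call then makes two recursive calls with probability $\theta$. For $\theta>1/2$, the halting probability is the least root of $y=1-\theta+\theta y^2$, namely $(1-\theta)/\theta<1$.

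**The Estimator Can Be Biased.** Draw $Y$ uniformly from $(0,1)$. Flip coins of bias $\theta$ until a reliable sequential test decides whether $\theta>Y$, and return its decision. Then $\ell(\theta)\approx\theta$. The estimator measures the effect of changing single coins, but one changed coin almost never reverses the decision. Theorem 4(ii) shows that the estimator misses almost the whole derivative.

### 2.2 Where the Iterated Logarithm Comes From

The following explanation is informal. Divide time into scales indexed by $k$. If the estimator is absolutely integrable, its mass at scale $k$ is summable in $k$, so this mass is $o(1/k)$ along a subsequence. On those scales we can afford likelihood ratios as large as $k$.

A perturbation $\varepsilon$ needs time about $N=2\varepsilon^{-2}\log k$ to produce that ratio. For our scales $\log k\sim\log\log N$, so $\varepsilon\sim\sqrt{2\log\log N/N}$. The error in the difference quotient is essentially at most the probability of surviving to time $N$, divided by $\varepsilon$.

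## 3 Core Recursive Language

**Syntax.** We extend the higher-order language of [1] with recursive functions and recursive data types. Randomness enters through two constructs, each carrying a *name* $a$ from a countable set.

- $\mathsf{noise}(a)$ returns $\omega_a$, where $\omega$ is a table of independent uniforms. Reparameterized primitives such as $\mathsf{normal}_{\rm CRN}$ are deterministic functions of their arguments and the noise.
- $\mathsf{choose}(a,x)$ samples from a probability vector $x$ on a finite set determined by $a$.

No run makes two choices with the same name. A counter or a call-stack address [17] guarantees this.

**Trace Trees.** Fix $\theta$ and $\omega$. Evaluation between choices is deterministic, so the program unfolds into a countable *trace tree*. Its nodes are the finite sequences of outcomes of positive probability. An internal node $u$ carries a name and a vector $x(u,\cdot)$, and a leaf $\alpha$ carries an output $f(\alpha)$.

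We write $P(u)$ for the probability of reaching $u$, and $T$ for the number of choices in a run. A tree *terminates* if $\sum_\alpha P(\alpha)=1$. Primitives are measurable, so these objects are measurable in $\omega$, as in the usual trace semantics [3]. The proofs use no other property of the language.

**Regular Programs.** Fix $\theta$, a direction $v$ and $\varepsilon_0\in(0,1]$. A subscript $\varepsilon$ refers to the parameter $\theta+\varepsilon v$, and an omitted subscript means $\varepsilon=0$. Thus $\mathbb P_\varepsilon$ is the joint law of the noise and the run. A dot denotes the right derivative at $\varepsilon=0$, so $\dot\ell=v\cdot\nabla\ell(\theta)$ when $\ell$ is differentiable.

A program is *regular* if:

- **(R1)** For almost every $\omega$, the tree and its names are the same for all $\varepsilon\in[0,\varepsilon_0]$, and every $x_\varepsilon(u,z)$ and $f_\varepsilon(\alpha)$ is $C^2$ in $\varepsilon$.
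- **(R2)** For each such $\varepsilon$, the program halts almost surely and $\mathbb E_\varepsilon|f_\varepsilon|<\infty$.

Condition (R1) excludes moving supports and parametric discontinuities. It allows arbitrary branching on the choices and the noise.

## 4 Factorized Couplings of Recursive Programs

**Residual Kernels.** Each name is equipped with a measurable probability kernel $\rho(z'\mid x,x',z)$, defined when $x(z)>0$. It converts a sample $z$ from $x$ into a sample $z'$ from $x'$. We require:

- **(K1)** $\sum_z x(z)\rho(z'\mid x,x',z)=x'(z')$.
- **(K2)** $\rho(z\mid x,x,z)=1$.
- **(K3)** Along each $C^1$ curve $x'_\varepsilon$, the value $\rho(z'\mid x,x'_\varepsilon,z)$ has a right derivative at $0$.

The kernels of $\mathsf{flip}_{\rm CRN}$, $\mathsf{categorical}_{\rm CRN}$ and $\mathsf{categorical}_{\text{MAX-INDEP}}$ satisfy these conditions. They are the discrete couplings behind all four new estimators in [1, Table 1].

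**Coupling Transformation.** The *primal* run executes the program and records the pair $(x,z)$ under the name of each choice. The *residual* run uses the second parameter and the same noise. At $\mathsf{choose}(a,x')$, it samples from $\rho(\cdot\mid x,x',z)$ if $(x,z)$ is recorded under $a$, and from $x'$ otherwise. Conditionals and recursive calls are unchanged.

Let $Q(\alpha,\beta)$ be the probability that the residual run ends at $\beta$, given the primal trace $\alpha$. The runs may visit different names, and may visit shared names in different orders. All proofs are deferred to the appendices.

**Theorem 1 (Soundness of Coupling by Name).** *Let two terminating trace trees have leaf probabilities $P$ and $P'$, and assume (K1). Then for all leaves $\alpha$ of the first tree and $\beta$ of the second,*

$$\sum_{\beta'}Q(\alpha,\beta')=1,\qquad \sum_{\alpha'}P(\alpha')Q(\alpha',\beta)=P'(\beta).$$

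## 5 Gradient Inference without an Interchange Hypothesis

**Inference.** Given $(\omega,\alpha)$, an inference algorithm produces random multipliers $c(\beta)\ge0$ and the difference estimator

$$\sum_\beta c(\beta)\,Q_\varepsilon(\alpha,\beta)\,\bigl(f_\varepsilon(\beta)-f(\alpha)\bigr).\tag{5.1}$$

As in [1], the random decisions of the algorithm are held fixed when $\varepsilon$ varies. We call the algorithm *proper* if $\mathbb E[c(\beta)\mid\omega,\alpha]=1$ for $\beta=\alpha$ and whenever $\dot Q(\alpha,\beta)>0$. Exact inference has $c\equiv1$. In importance sampling or resampling, $c(\beta)$ collects the reciprocal selection probabilities of the particles ending at $\beta$.

**Differentiation.** By (K2), $Q_0(\alpha,\beta)=\mathbf 1\{\beta=\alpha\}$. The termwise right derivative of (5.1) is therefore

$$L=c(\alpha)\dot f(\alpha)+\sum_{\beta\ne\alpha}c(\beta)\,\dot Q(\alpha,\beta)\,\bigl(f(\beta)-f(\alpha)\bigr),\tag{5.2}$$

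where $\dot Q(\alpha,\beta)\ge0$ for $\beta\ne\alpha$. Forward-mode AD computes these terms when each kernel is given its one-sided derivative.

Let $\Lambda=\sup_{0<\varepsilon\le\varepsilon_0}|f_\varepsilon-f|/\varepsilon$. We call the estimator *absolutely integrable* if

$$I:=\mathbb E\Bigl[\Lambda(\alpha)+\sum_{\beta\ne\alpha}\dot Q(\alpha,\beta)\,|f(\beta)-f(\alpha)|\Bigr]<\infty.$$

This condition does not depend on the inference algorithm, and $\mathbb E|L|\le I$ for proper inference. Suppose that $\Lambda=0$ and that inference keeps at most one $\beta\ne\alpha$, as the randomized phantom estimator does. Then $I=\mathbb E|L|$, so the condition says only that $L$ has a mean.

**Weighted Running Time.** Put $R_\varepsilon(u,z)=x_\varepsilon(u,z)/x_0(u,z)$. A *sensitivity bound* is a finite measurable $\lambda(u)\ge0$ such that, for all outcomes $z$ and all $\varepsilon\in[0,\varepsilon_0]$,

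$$|\log R_\varepsilon|\le\varepsilon\lambda(u),\qquad |R_\varepsilon-1-\varepsilon\dot R|\le\varepsilon^2\lambda(u).\tag{5.3}$$

One always exists, by (R1). Fix any such bound, and let $W=\sum\lambda(u)^2$, summed over the internal nodes of the run. If $\lambda$ is constant, then $W=\lambda^2T$. Define

$$\kappa=\limsup_{w\to\infty}\ \sqrt{\frac{w}{2\log\log w}}\ \sup_{0\le\varepsilon\le\varepsilon_0}\mathbb P_\varepsilon(W>w).$$

**Theorem 2 (Soundness of Recursive Gradient Inference).** *Assume a regular program, kernels satisfying (K1)–(K3), proper inference, and $I<\infty$.*

*(a) If all outputs lie in $[0,1]$, then*

$$\liminf_{\varepsilon\downarrow0}\Bigl|\frac{\ell_\varepsilon-\ell_0}{\varepsilon}-\mathbb E[L]\Bigr|\le\kappa.$$

*Hence $|\mathbb E[L]-\dot\ell|\le\kappa$ whenever $\dot\ell$ exists, and $L$ is then unbiased if $\kappa=0$.*

*(b) Let $1<r\le\infty$ and $1/r+1/s=1$. Suppose that*

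$$\sup_{0\le\varepsilon\le\varepsilon_0}\bigl(\|f_\varepsilon\|_{L^r(\mathbb P_0)}+\|f_\varepsilon\|_{L^r(\mathbb P_\varepsilon)}\bigr)<\infty\tag{5.4}$$

*and $\mathbb P_0(W>w)=o(w^{-s/2})$. Then $\dot\ell$ exists and $\mathbb E[L]=\dot\ell$.*

Part (b) needs a tail bound only at $\theta$ itself. Taking $v$ to be each coordinate vector in turn gives a gradient estimator.

**Automatic Integrability.** For $z'\ne z$, let $J(u,z,z')$ be the right derivative of $\rho(z'\mid x_0(u),x_\varepsilon(u),z)$ at $0$. We say that $\lambda$ *bounds the switching rates* if $\sum_{z'\ne z}J(u,z,z')\le\lambda(u)$ for all $u$ and $z$. This can always be arranged by enlarging $\lambda$. For the flip and maximal couplings it holds already, since the rate is $\max(-\dot R,0)$.

A *coin program* has a parameter $\theta\in(0,1)$. Its $n$th choice is $\mathsf{flip}_{\rm CRN}\,\theta$ with name $n$, and $\theta$ appears nowhere else. For such programs we take $v=1$ and $\lambda$ constant. A coin program is *monotone* if, for fixed noise, its output is nondecreasing on the coin sequences on which it halts.

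**Corollary 3 (Soundness without Assuming $I<\infty$).** *Assume a regular program, (K1)–(K3), and proper inference.*

*(i) Suppose that $\lambda$ bounds the switching rates, and let $H=\sum\lambda(u)$ along the run. If (5.4) holds, $\mathbb E\Lambda<\infty$ and $\mathbb EH^s<\infty$, then $I<\infty$ and $\mathbb E[L]=\dot\ell$.*

*(ii) For a monotone coin program with outputs in $[0,1]$, if $\dot\ell$ exists and is finite, then $I<\infty$ and $0\le\dot\ell-\mathbb E[L]\le\kappa$.*

When the outputs, $\Lambda$ and $\lambda$ are bounded, the moment conditions in (i) follow from a finite expected running time at $\theta$.

## 6 Sharpness

**Theorem 4 (Optimality of the Tail Conditions).** *Let $\delta\in(0,1)$. There are coin programs, halting almost surely at every $\theta$, with the following properties under every proper inference algorithm.*

*(i) One program has outputs in $\{0,1\}$. At $\theta=1/2$, for a suitable $\varepsilon_0$ and $\lambda$, its mean is differentiable, $I<\infty$, $0<\kappa<\infty$, and*

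$$\ell'(1/2)-\mathbb E[L]\ge(1-\delta)\kappa.$$

*At this parameter, $\mathbb P(T>n)=O(n^{-1/2})$.*

*(ii) A second has outputs in $\{0,1\}$ and $\mathbb P(T>n)=O(\sqrt{\log\log n/n})$ uniformly in $\theta$. At almost every $\theta$, its mean is differentiable, $I<\infty$, and $\ell'(\theta)-\mathbb E[L]\ge1-\delta$.*

*(iii) For each $1<r<\infty$, a third satisfies (5.4), $I<\infty$ and $\mathbb P(T>n)=O(n^{-s/2}\log^s n)$ at $\theta=1/2$, but the conclusion of Theorem 2(b) fails.*

By (i), the bound $\kappa$ cannot be multiplied by any constant below one, and for $r=\infty$ the little-$o$ in Theorem 2(b) cannot become a big-$O$. By (ii), the iterated-logarithm rate remains the threshold even for soundness at almost every parameter. By (iii), the exponent $s/2$ cannot be lowered.

## 7 Related Work

**Gradient Estimation for Programs.** The workflow and the primitive couplings are those of [1]. The analysis of ADEV also excludes general recursion, and its authors note that their translation can destroy almost-sure termination [14, §9]. Reusing choices by name comes from lightweight Metropolis–Hastings [17] and trace translation [7].

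**Random Horizons.** Heidergott and Vázquez-Abad [11] treat measure-valued derivatives of stopped Markov chains. As reported in [15], they require a finite second moment of the horizon. Gall, Hasuo and Seiller [9] treat the score estimator under an interchange condition, which they note holds for bounded expected path length.

Rhee and Glynn [15, Theorem 3.1] give Lyapunov conditions for differentiability, and Corollary 3(i) is close in spirit to their result. They cover general kernels and discounting, which we do not. For undiscounted coin programs with outputs at least $1$, however, their conditions force a finite expected running time.

**Influences.** For coin programs, $\mathbb E[L]=\ell'$ is the Margulis–Russo formula. For monotone functions of infinitely many coins, the classical statement is an inequality [10, §2.4]. We reuse its proof in Corollary 3(ii), which bounds the gap.

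**Martingales and Sequential Tests.** Square-root conditions are classical for Wald's identity [6] and for uniform integrability [2]. The rate $\varepsilon^{-2}\log\log(1/\varepsilon)$ appears in Farrell's lower bound for sequential tests [8], and our use of disjoint scales is related to proofs of such bounds. The program in Theorem 4(ii) is a test of the kind studied by Robbins [16]. Lemma B.3 is a stopped form of the performance-difference identity [13], and inequality (B.4) is due to Bun and Steinke [4].

## 8 Limitations

Theorem 4 of [1] allows arbitrary primitives under its interchange hypothesis, so our theorem does not contain all of its instances. We do not treat signed couplings, kernels violating (K2), continuous residual choices, or parametric discontinuities. Theorem 2 does not cover estimators that are integrable only through cancellation in (5.2). We make no claim about variance.

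## 9 Conclusion

Coupling by name extends gradient inference to recursion. For regular programs with outputs in $[0,1]$, the bias of an absolutely integrable estimator is at most $\kappa$ wherever the derivative exists, and this bound is sharp.

## A Deferred Material for §4: Proof of Soundness of Coupling

*Proof of Theorem 1.* Fix $\beta$, and let $(x'_a,z'_a)$ be the vector and outcome at each of its finitely many names $a$. Define a process along the primal run, starting from $M_0=1$. When that run draws $z$ from $x$ at a name $a$ occurring in $\beta$, multiply the process by

$$\rho(z'_a\mid x,x'_a,z)\big/x'_a(z'_a).$$

At other names leave it unchanged. By (K1), $M$ is a martingale. Each name occurs at most once, so $0\le M_n\le1/P'(\beta)$. The run halts almost surely, and bounded convergence gives $\mathbb E M_T=1$.

At the leaf $\alpha$ we have $M_T=Q(\alpha,\beta)/P'(\beta)$, which proves the second identity. Summing it over $\beta$ gives $\sum_\alpha P(\alpha)\sum_\beta Q(\alpha,\beta)=1$. Each inner sum is at most one and each $P(\alpha)$ is positive, so every inner sum equals one. ∎

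## B Deferred Material for §5: Proof of Soundness of Gradient Inference

We use the Burkholder–Davis–Gundy (BDG) inequality [5]. For $p\ge1$ and a martingale with $M_0=0$,

$$\mathbb E\sup_n|M_n|^p\le C_p\,\mathbb E\Bigl(\sum_n(M_{n+1}-M_n)^2\Bigr)^{p/2}.$$

Write $u_0,\dots,u_T$ for the run. Let $\mathcal F_n$ be generated by $\omega$ and the first $n$ choices, and let $R_i$ be the ratio $R_\varepsilon$ for the choice made at $u_i$.

### B.1 The Mean of the Estimator

Let $V(u)$ be the conditional mean of $f$, given $\omega$ and that the run reaches $u$. Put $\gamma(u)=\sum_z\dot x(u,z)V(uz)$. On $\{i<T\}$,

$$\gamma(u_i)=\mathbb E[\dot R_i f\mid\mathcal F_i].\tag{B.1}$$

Two distinct leaves *split at* their longest common prefix.

**Lemma B.1.** *For almost every $\omega$ and every internal node $u$,*

$$\sum_{(\alpha,\beta)\text{ split at }u}P(\alpha)\dot Q(\alpha,\beta)\bigl(f(\beta)-f(\alpha)\bigr)=P(u)\gamma(u),$$

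*and the sum converges absolutely. If $\lambda$ bounds the switching rates, the sum of absolute values is at most $3\lambda(u)P(u)\,\mathbb E[|f|\mid\omega,u]$.*

*Proof.* Fix $\omega$ for which the tree terminates and $f$ is integrable. Let $\alpha$ extend $uz$ and $\beta$ extend $uz'$, with $z\ne z'$. In the finite product $Q_\varepsilon(\alpha,\beta)$, the factors before $u$ equal one at $\varepsilon=0$. The factor at $u$ vanishes there and has derivative $J(u,z,z')$. Hence

$$\dot Q(\alpha,\beta)=J(u,z,z')\,Q^*(\alpha,\beta),$$

where $Q^*$ is the product of the later factors at $\varepsilon=0$.

Names do not repeat, so $Q^*$ is the residual probability for the subtrees at $uz$ and $uz'$. Both subtrees terminate, since they are reached with positive probability. By Theorem 1, $P(\alpha\mid uz)Q^*(\alpha,\beta)$ is a joint law with marginals $P(\cdot\mid uz)$ and $P(\cdot\mid uz')$. The sum thus converges absolutely and equals

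$$P(u)\sum_{z\ne z'}x(u,z)J(u,z,z')\bigl(V(uz')-V(uz)\bigr).$$

Regard $x(u,z)J(u,z,z')$ as a flow from $z$ to $z'$. Differentiating (K1) shows that the inflow minus the outflow at $z$ is $\dot x(u,z)$. This proves the identity.

If $\lambda$ bounds the switching rates, the outflow at $z$ is at most $\lambda(u)x(u,z)$. Since $|\dot R|\le\lambda$ by (5.3), the inflow is at most twice that. The last claim follows from $|f(\beta)-f(\alpha)|\le|f(\beta)|+|f(\alpha)|$. ∎

Define a measure $\nu$ on pairs $(\omega,u)$ by $\int\phi\,d\nu=\mathbb E\sum_{i=0}^T\phi(\omega,u_i)$. Define three functions as follows.

| | $g_\varepsilon$, for $\varepsilon>0$ | $g_0$ | $\bar g$ |
|---|---|---|---|
| internal node | $\gamma$ | $\gamma$ | $\lvert\gamma\rvert$ |
| leaf | $(f_\varepsilon-f)/\varepsilon$ | $\dot f$ | $\Lambda$ |

Then $|g_\varepsilon|\le\bar g$ and $g_\varepsilon\to g_0$. Through §B.3 we assume $I<\infty$. Lemma B.1, properness and Fubini's theorem give

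$$\int\bar g\,d\nu\le I,\qquad \mathbb E[L]=\int g_0\,d\nu.\tag{B.2}$$

### B.2 Stopping the Likelihood Ratio

Let $Z(u)$ be the product of $R_\varepsilon$ along $u$, and let $Z_n=Z(u_{n\wedge T})$. Let $W(u)$ be the sum of $\lambda^2$ over the prefixes of $u$. Here prefixes include $u$ itself, and $\lambda=0$ at leaves.

Fix a budget $N$ and a measurable *cap* $b(u)\in[2,B]$. Call $u$ *safe* if every prefix $u'$ has $W(u')\le N$ and $Z(u')\le b(u')$. Let $\sigma$ be the first time at which the run is unsafe or at a leaf. Let $A$ be the event that $u_\sigma$ is unsafe.

By (5.3), $|R_\varepsilon-1|\le2\varepsilon\lambda$. The nodes before $u_\sigma$ are safe, so

$$\sum_{i<\sigma}\lambda(u_i)^2\le W\wedge N,\qquad Z_{n\wedge\sigma}\le B(1+2\varepsilon\sqrt N).\tag{B.3}$$

Since $\sigma\le T$ is finite under both laws, $Z_\sigma$ is the density of $\mathbb P_\varepsilon$ with respect to $\mathbb P_0$ on $\mathcal F_\sigma$. Write $\tau(N)$ for $\sigma$ when the cap is identically $2$.

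**Lemma B.2.** *For $s\ge1$ and a constant $C$ depending only on $s$,*

$$\mathbb P_0(Z_{\tau(N)}>2)\le C\varepsilon^{2s}\,\mathbb E(W\wedge N)^s,\qquad \mathbb P_\varepsilon(Z_{\tau(N)}>2)\le32\varepsilon^2\,\mathbb E[W\wedge N].$$

*Proof.* The bounded $\mathbb P_0$-martingale $Z_{n\wedge\tau(N)}-1$ has quadratic variation at most $16\varepsilon^2(W\wedge N)$. Markov's inequality and BDG with exponent $2s$ give the first bound. For the second, change measure and use $y\le2(y-1)^2$ for $y\ge2$. ∎

**Lemma B.3.** *Let $f\in L^r(\mathbb P_0)$ with $1<r\le\infty$, and put $\Delta=\mathbb E_\varepsilon[f_\varepsilon\mathbf 1_A]-\mathbb E[Z_\sigma f\mathbf 1_A]$. Then*

$$\Bigl|\frac{\ell_\varepsilon-\ell_0}{\varepsilon}-\int_{\rm safe}Zg_\varepsilon\,d\nu\Bigr|\le CB\varepsilon\,\|f\|_r\,\bigl\|\sqrt{W\wedge N}\bigr\|_s+\frac{|\Delta|}{\varepsilon},$$

*where $C$ depends only on $s$. Moreover, for any choice of caps, as $\varepsilon\to0$ and $N\to\infty$,*

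$$\int_{{\rm safe},\,Z\le2}Zg_\varepsilon\,d\nu\to\mathbb E[L].$$

*Proof.* On $A^c$ we have $\sigma=T$. A change of measure gives

$$\ell_\varepsilon-\ell_0=\mathbb E[(Z_\sigma-1)f]+\mathbb E[Z_\sigma(f_\varepsilon-f)\mathbf 1_{A^c}]+\Delta.$$

The middle term is $\varepsilon$ times the integral of $Zg_\varepsilon$ over the safe leaves. For the first term, write

$$Z_{n\wedge\sigma}-1=\varepsilon\sum_{i<n\wedge\sigma}Z_i\dot R_i+M_n,\qquad M_n=\sum_{i<n\wedge\sigma}Z_i(R_i-1-\varepsilon\dot R_i).$$

The process $M$ is a martingale. By (5.3) and (B.3), its quadratic variation is at most $B^2\varepsilon^4(W\wedge N)$. Hölder's inequality and BDG give

$$|\mathbb E[M_nf]|\le CB\varepsilon^2\|f\|_r\bigl\|\sqrt{W\wedge N}\bigr\|_s.$$

By (B.1), the other sum contributes $\varepsilon\,\mathbb E\sum_{i<n\wedge\sigma}Z_i\gamma(u_i)$. Let $n\to\infty$, using (B.2) and (B.3) for domination. The nodes $u_i$ with $i<\sigma$ are exactly the safe internal nodes of the run, so the first claim follows.

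For the second claim, each fixed node is eventually safe, and its value of $Z$ tends to one. Apply dominated convergence with the bound $2\bar g$, and then (B.2). ∎

### B.3 Proof of Theorem 2

**Part (a).** We may assume $\kappa<\infty$. Fix $p\in(1,2)$, and for large integers $k$ put

$$\varepsilon=\varepsilon_k=\frac1{k!},\qquad N_k=\frac{2\log k}{p^2\varepsilon_k^2},\qquad b(u)=\begin{cases}2&\text{if }W(u)\le N_{k-1},\\ k&\text{otherwise.}\end{cases}$$

Use the budget $N_k$ and $B=k$. We have $\log\log N_k\sim\log k$. Integrating the tail bound supplied by $\kappa<\infty$ gives

$$\mathbb E[W\wedge N_k]=O\bigl(\sqrt{N_k\log\log N_k}\bigr)=O(\varepsilon_k^{-1}\log k).$$

*Step 1: Reduction to the exit probability.* Apply Lemma B.3 with $r=\infty$ and $s=1$. By Jensen's inequality, its first error term is $O(k\sqrt{\varepsilon_k\log k})=o(1)$. Both terms of $\Delta$ lie in $[0,\mathbb P_\varepsilon(A)]$, so $|\Delta|\le\mathbb P_\varepsilon(A)$.

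*Step 2: The exit probability.* We have $A\subseteq\{W>N_k\}\cup A_1\cup A_2$, where:

- $A_1$ is the event that the run visits a node with $Z(u)>2$ and $W(u)\le N_{k-1}$;
- $A_2$ is the event that it visits a node with $Z(u)>k$ and $W(u)\le N_k$.

The definition of $\kappa$ gives

$$\mathbb P_\varepsilon(W>N_k)\le(\kappa+o(1))\sqrt{2\log\log N_k/N_k}=(p\kappa+o(1))\,\varepsilon.$$

On $A_1$, the first node with $Z>2$ is reached at time $\tau(N_{k-1})$. By Lemma B.2,

$$\mathbb P_\varepsilon(A_1)=O(\varepsilon_k^2\,\varepsilon_{k-1}^{-1}\log k)=O(\varepsilon\log k/k)=o(\varepsilon).$$

For $A_2$, consider $\Phi(y)=\log\sum_zx_0(u,z)R_\varepsilon(u,z)^y$ at an internal node $u$. It vanishes at $0$ and $1$. Its second derivative is the variance of $\log R_\varepsilon$ under a tilted law, and is thus at most $\varepsilon^2\lambda(u)^2$. So $\Phi(y)-\varepsilon^2\lambda(u)^2y(y-1)/2$ is concave, and it is nonpositive at $y=p$. That is,

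$$\sum_zx_\varepsilon(u,z)R_\varepsilon(u,z)^{p-1}\le\exp\bigl(\tfrac12p(p-1)\varepsilon^2\lambda(u)^2\bigr).\tag{B.4}$$

Consequently

$$G_n=Z_n^{p-1}\exp\Bigl(-\tfrac12p(p-1)\varepsilon^2\sum_{i<n\wedge T}\lambda(u_i)^2\Bigr)$$

is a nonnegative $\mathbb P_\varepsilon$-supermartingale.

Let $\tau=\tau(N_k)$. By (B.3), $G_\tau=O(\sqrt{\log k})$. On $A_2$ we have $Z_\tau>2$, and at some time $n\ge\tau$,

$$G_n\ge k^{p-1}k^{-(p-1)/p}=k^{(p-1)^2/p}.$$

Apply the maximal inequality for nonnegative supermartingales from time $\tau$, and then Lemma B.2:

$$\mathbb P_\varepsilon(A_2)\le\mathbb P_\varepsilon(Z_\tau>2)\cdot O(\sqrt{\log k})\,k^{-(p-1)^2/p}=O\bigl(\varepsilon(\log k)^{3/2}k^{-(p-1)^2/p}\bigr)=o(\varepsilon).$$

Therefore $|\Delta|/\varepsilon\le p\kappa+o(1)$.

*Step 3: Selection of scales.* A safe node with $Z>2$ lies in $D_k=\{N_{k-1}<W(u)\le N_k\}$ and has $Z\le k$. Hence

$$\Bigl|\int_{{\rm safe},\,Z>2}Zg_\varepsilon\,d\nu\Bigr|\le km_k,\qquad m_k=\int_{D_k}\bar g\,d\nu.$$

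The sets $D_k$ are disjoint, so $\sum_km_k\le I<\infty$. Since the harmonic series diverges, $km_k\to0$ along a subsequence. Along it, the two claims of Lemma B.3 yield

$$\Bigl|\frac{\ell_{\varepsilon_k}-\ell_0}{\varepsilon_k}-\mathbb E[L]\Bigr|\le p\kappa+o(1).$$

Letting $p\downarrow1$ proves (a).

**Part (b).** Take $N=\varepsilon^{-2}$ and the constant cap $2$. Every safe node has $Z\le2$, so the integral in Lemma B.3 tends to $\mathbb E[L]$. The first error term is a constant times $\|\min(1,\varepsilon\sqrt W)\|_s$, which tends to zero.

Integrating the tail hypothesis gives $\mathbb E(W\wedge N)^s=o(N^{s/2})$. By Lemma B.2,

$$\mathbb P_0(A)\le\mathbb P_0(W>N)+\mathbb P_0(Z_\sigma>2)=o(\varepsilon^s).$$

By (B.3), $Z_\sigma\le6$, so $\mathbb P_\varepsilon(A)\le6\,\mathbb P_0(A)$. Hölder's inequality and (5.4) now give $|\Delta|=O(\mathbb P_0(A)^{1/s})=o(\varepsilon)$. ∎

### B.4 Proof of Corollary 3

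**(i)** Summing the last bound of Lemma B.1 over nodes and integrating over $\omega$ gives

$$I\le\mathbb E\Lambda+3\,\mathbb E[H|f|],\tag{B.5}$$

which is finite by Hölder's inequality. Since $W\le H^2$ and $\mathbb EH^s<\infty$, we have $\mathbb P_0(W>w)=o(w^{-s/2})$. Apply Theorem 2(b).

**(ii)** In a coin program, $\dot Q(\alpha,\beta)>0$ requires that $\beta$ change one tail of $\alpha$ into a head and agree with $\alpha$ on the other coins that both read. By monotonicity, every term of (5.2) is nonnegative. Lemma B.1 and (B.1) then give, with values in $[0,\infty]$,

$$I=\mathbb E[L]=\lim_{n\to\infty}\mathbb E\Bigl[f\sum_{i<n\wedge T}\dot R_i\Bigr].\tag{B.6}$$

Raising the bias of only the first $n$ coins gives the mean $\mathbb E[Z_nf]$, which is at most $\ell_\varepsilon$ by monotonicity. Both equal $\ell_0$ at $\varepsilon=0$. Comparing right derivatives shows that each term of the sequence in (B.6) is at most $\dot\ell$. Thus $I=\mathbb E[L]\le\dot\ell$, and Theorem 2(a) applies. ∎

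## C Deferred Material for §6: Proof of Sharpness

In this appendix $\mathbb P^\theta$ and $\mathbb E^\theta$ refer to coins of bias $\theta$, and $S_n$ counts the heads among the first $n$ coins. We use Hoeffding's maximal inequality [12]: for $y>0$ and either sign,

$$\mathbb P^\theta\Bigl(\max_{n\le m}\pm(S_n-n\theta)\ge y\Bigr)\le e^{-2y^2/m}.$$

### C.1 Proof of Theorem 4(i)

Fix $q\in(1,2)$. Put $h(n)=q\sqrt{2n\log\log n}$ and $n_0=\lceil q^{j_0}\rceil$, with $j_0$ large. Let $X_n=1+2S_n-n$.

The program $t^+$ returns $0$ as soon as $X_n=0$. It returns $1$ as soon as $n\ge n_0$ and $X_n\ge h(n)$. It is monotone and halts almost surely for every $\theta$. Write $\psi(\theta)$ for its mean.

The program $t^-$ exchanges heads with tails and complements the output, so it is also monotone. Our program uses its noise to run $t^+$ or $t^-$ with equal probability. In the computations below, $f$ and $T$ refer to $t^+$.

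**The Upper Boundary.** Put $\pi=\mathbb E^{1/2}[fX_T]$. We claim that $\pi\to0$ as $j_0\to\infty$.

For $j\ge j_0$, let $E_j=\{f=1,\ q^j\le T<q^{j+1}\}$, $y=h(q^j)$ and $\mu=y/q^{j+1}$. At $\theta=1/2$, the process

$$\sinh(\mu X_{n\wedge T})\big/(\cosh\mu)^{n\wedge T}$$

is a nonnegative martingale starting at $\sinh\mu$. On $E_j$ we have $X_T\ge y$, and hence $X_T\le y\sinh(\mu X_T)/\sinh(\mu y)$. Also $(\cosh\mu)^T\le e^{\mu y/2}$ on $E_j$. Since $\mu\to0$ and $\mu y=2q\log\log q^j$,

$$\mathbb E^{1/2}[X_T\mathbf 1_{E_j}]\le\frac{y\,e^{\mu y/2}\sinh\mu}{\sinh(\mu y)}=O(\mu y\,e^{-\mu y/2})=O(j^{-q}\log j).$$

This bound is summable and independent of $j_0$, which proves the claim.

**The Estimator.** At $\theta=1/2$ we have $\sum_{i<n\wedge T}\dot R_i=2(X_{n\wedge T}-1)$. On $\{f=1\}$, $0\le X_{n\wedge T}\le n_0+X_T$. By (B.6) and dominated convergence,

$$I=\mathbb E[L]=2(\pi-\psi(1/2))$$

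for $t^+$. Because $\mathbb E^{1/2}X_{n\wedge T}=1$, the same value results for $t^-$, and hence for the mixture.

**The Derivative.** Let $\theta>1/2$ and $\varphi=(1-\theta)/\theta$. Stopping the bounded martingale $\varphi^{X_{n\wedge T}}$ gives

$$\varphi=1-\psi(\theta)+\mathbb E^\theta[f\varphi^{X_T}].$$

The probability of a trace under $1-\theta$ is $\varphi^{X_T-1}$ times its probability under $\theta$. The last term is therefore $\varphi\,\psi(1-\theta)$. The mean of the mixture is

$$\ell(\theta)=\tfrac12\bigl(\psi(\theta)+1-\psi(1-\theta)\bigr)=\tfrac12+\tfrac12(1-\varphi)\bigl(1-\psi(1-\theta)\bigr).$$

Both $\psi$ and $1-\psi$ are sums of nonnegative polynomials. They are thus lower semicontinuous, so $\psi$ is continuous. Together with $\ell(1-\theta)=1-\ell(\theta)$, this gives $\ell'(1/2)=2(1-\psi(1/2))$. Therefore

$$\ell'(1/2)-\mathbb E[L]=2(1-\pi).$$

**The Running Time.** Let $T_0$ be the first zero of the unstopped walk. The reflection principle gives $\mathbb P^{1/2}(T_0>n)=O(n^{-1/2})$. By monotonicity, the same bound holds for all $\theta\le1/2$. This proves the tail claim at $1/2$, and it controls $t^-$ for $\theta\ge1/2$.

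For $\theta=1/2+\varepsilon$, the same change of measure gives

$$\mathbb P^\theta(T_0>n)=1-\varphi+\varphi\,\mathbb P^{1-\theta}(T_0>n)\le4\varepsilon+O(n^{-1/2}).\tag{C.1}$$

If $2\varepsilon\le qh(n)/n$, it follows that $\mathbb P^\theta(T>n)\le2qh(n)/n+O(n^{-1/2})$.

Otherwise fix $\eta>0$ with $(1-2\eta)q>1$, and let $m=\lceil\eta n\rceil$. For large $n$, the event $T>n$ implies the two independent events

$$T_0>m,\qquad X_n-X_m<2\varepsilon n/q.$$

The mean of $X_n-X_m$ is at least $2\varepsilon(1-2\eta)n$. By (C.1) and Hoeffding's inequality, for some $c>0$ depending only on $q$ and $\eta$,

$$\mathbb P^\theta(T>n)\le\bigl(4\varepsilon+O(n^{-1/2})\bigr)e^{-c\varepsilon^2n}=O(n^{-1/2}),$$

uniformly in $\varepsilon$.

The mixture therefore runs for more than $n$ steps with probability at most $(q^2+o(1))\sqrt{2\log\log n/n}$, uniformly in $\theta\ge1/2$. Since $R_\varepsilon=1\pm2\varepsilon$, we may take $\lambda=2q$ when $\varepsilon_0$ is small. Thus $\kappa\le2q^3$. Theorem 2(a) also gives $\kappa\ge2(1-\pi)>0$. Choose $q$ and then $j_0$ so that $(1-\pi)/q^3\ge1-\delta$. ∎

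### C.2 Proof of Theorem 4(ii)

Let $h(n)=C\sqrt{n\log\log(n+16)}$. Draw a uniform $Y$ from the noise, and stop at the first $n\ge1$ with $|S_n-nY|\ge h(n)$. Return $1$ if $S_n>nY$, and $0$ otherwise. This program is monotone. Since $Y$ is uniform and independent of the coins,

$$\mathbb P^\theta(T>n)\le\mathbb P^\theta\bigl(|Y-S_n/n|<h(n)/n\bigr)\le2h(n)/n.$$

Hoeffding's inequality on dyadic blocks gives, for either sign and $C$ large,

$$\mathbb P^\theta\bigl(\exists n\ge1:\ \pm(S_n-n\theta)\ge h(n)\bigr)\le\sum_{j\ge0}\bigl(\log(2^j+16)\bigr)^{-C^2}\le\delta/2.$$

For $\theta\ne y$, the running time given $Y=y$ has finite mean, again by Hoeffding's inequality. Let $\psi_y(\theta)$ be the conditional mean output. It is nondecreasing in $\theta$, at most $\delta/2$ for $\theta<y$, and at least $1-\delta/2$ for $\theta>y$.

By Corollary 3(i), its right derivative at $\theta\ne y$ is $\psi'_y(\theta)=\mathbb E^\theta[L\mid Y=y]$. Monotonicity on each side of $y$ gives $\int_0^1\psi_y'(\theta)\,d\theta\le\delta$. Since $L\ge0$, Tonelli's theorem gives $\int_0^1\mathbb E^\theta[L]\,d\theta\le\delta$. Hence $I<\infty$ for almost every $\theta$.

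Separating the values $y\in(\theta,\theta+\varepsilon)$, we obtain

$$\frac{\ell(\theta+\varepsilon)-\ell(\theta)}{\varepsilon}\ge1-\delta+\int_{y\notin[\theta,\theta+\varepsilon]}\frac{\psi_y(\theta+\varepsilon)-\psi_y(\theta)}{\varepsilon}\,dy.$$

By Fatou's lemma, the lower limit of the integral is at least $\mathbb E^\theta[L]$. Finally, $\ell$ is monotone, so it is differentiable almost everywhere. ∎

### C.3 Proof of Theorem 4(iii)

Use the noise to select each $j\ge j_0$ with probability $2^{-js}$, and flip $n_j=j^24^j$ coins. Return $2^{j(s-1)}$ if

$$S_{n_j}/n_j-\tfrac12\in[2^{-j},2^{1-j}).$$

In every other case, including when no $j$ is selected, return $0$. Then

$$\mathbb P(T>n)=\sum_{j\ge j_0:\,n_j>n}2^{-js}=O(n^{-s/2}\log^sn).$$

Let $w_j(\varepsilon)$ be the probability of landing in the $j$th interval at $\theta=1/2+\varepsilon$. Hoeffding's inequality gives $w_j(\varepsilon)\le e^{-j^2/2}$ unless $2^{-j-1}<\varepsilon<2^{2-j}$, which holds for at most three values of $j$. Since $(s-1)r=s$, the moment $\mathbb E^\theta f^r=\sum_jw_j(\varepsilon)$ is bounded uniformly in $\theta$. This proves (5.4).

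By (B.5), at $\theta=1/2$ and for large $j_0$,

$$|\mathbb E[L]|\le I\le3\lambda\sum_{j\ge j_0}2^{-j}n_je^{-j^2/2}<\tfrac12.$$

Now $\ell_\varepsilon=\sum_i2^{-i}w_i(\varepsilon)$. Take $\varepsilon=\frac32\,2^{-j}$, so that $w_j(\varepsilon)\ge1-2e^{-j^2/2}$. For $i<j$, every sequence counted by $w_i$ has a fraction of heads above $1/2+\varepsilon$, and hence $w_i(\varepsilon)\ge w_i(0)$. Therefore

$$\ell_\varepsilon-\ell_0\ge2^{-j}w_j(\varepsilon)-\sum_{i\ge j}2^{-i}w_i(0)=\bigl(\tfrac23-o(1)\bigr)\varepsilon.$$

The difference quotients cannot converge to $\mathbb E[L]$. ∎
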